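\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\integers}{\mathbb{Z}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tmin}{\underline{\tau}}
\newcommand{\tmax}{\bar{\tau}}
\newcommand{\B}{\mathcal{B}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{\LARGE \bf Green Waves on Irregular Two-Way Grids:\\
Two Sharp Thresholds for the Delay of Through Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much traffic a large signalized grid can carry in green waves. The model is a rectangular $n\times n$ grid of two-way streets with irregular block lengths, point queues, no turning, and Poisson arrivals whose rates depend only on the direction of travel. For equal rates, we prove that the least possible mean delay per trip is of order $1$ below half of capacity, of order $\sqrt n$ between half and $2-\sqrt2\approx58.6\%$ of capacity, and of order $n$ between that load and capacity. For unequal rates, both thresholds are given by explicit formulas. The lower bounds hold even for centralized controllers that know all future arrivals. A single distributed controller has maximum throughput and attains all three orders in the long run. Each junction needs only a common clock, its position, the size of the grid and its own vehicle counts.
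\end{abstract}

\section{Introduction}
A signal system is expected to serve as much demand as the roads allow. It is also expected to create green waves, so that a vehicle passes many junctions without waiting. The first goal concerns the division of green time at each junction. The second concerns the relative timing of different junctions, and it is hardest on two-way streets whose blocks have unequal lengths.

Wongpiromsarn et al.\ \cite{W12} addressed the first goal by adapting backpressure routing to traffic signals. Their controller is distributed, runs on a common clock and does not know the arrival rates. They left the emergence of green waves as future work. Throughput guarantees have since been obtained with random turning \cite{Varaiya} and with switching losses \cite{Hsieh}. Coordinated versions of max-pressure control \cite{Xu} and self-organizing signals \cite{Lammer} produce progression in simulations.

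The classical approach to the second goal maximizes the width of a green band for a given street or network \cite{Morgan,Little}. Analytical results are available for an evenly spaced two-way street \cite{Panaggio} and for a fluid model of one avenue \cite{Liu}. Friedman et al.\ \cite{Friedman} obtain uninterrupted flow on two-way grids when drivers follow advised speeds. If slowing down is counted as delay, however, a basic question remains: at which loads can the delay of a long trip be made negligible compared with its length? We are not aware of an earlier answer that covers all controllers.

We answer this question for through traffic on a rectangular $n\times n$ grid with point queues and irregular blocks. Irregularity is defined in Section~\ref{sec:prelim}. It holds almost surely if, for example, the block lengths are independent and uniform on $[10,20]$. Let $\lambda_E,\lambda_W,\lambda_N,\lambda_S$ be the Poisson arrival rates per street in the four directions, as fractions of the saturation flow, and define
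\begin{equation}\label{eq:ZG}
\begin{aligned}
Z(\lambda)&=(1-\lambda_E)(1-\lambda_W)+(1-\lambda_N)(1-\lambda_S)-1,\\
G(\lambda)&=2\sqrt{\lambda_E\lambda_W\lambda_N\lambda_S}.
\end{aligned}
\end{equation}
In the interior of the capacity region, we show that the optimal long-run mean delay per trip is
\[
\begin{cases}
\Theta(1)&\text{if } Z>G,\\
\Theta(\sqrt n)&\text{if } 0<Z<G,\\
\Theta(n)&\text{if } Z<0.
\end{cases}
\]
In the first regime, every street can carry perfect green waves in both directions at once, whatever the block lengths. In the second, bounded delay is impossible, but the delay per block can still tend to zero. In the third, every controller loses a fixed fraction of the travel time. This includes controllers that advise speeds or schedule individual vehicles. We also give a distributed controller with maximum throughput that finds the right regime without being told the rates.

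Several ingredients have counterparts in other fields. Periodic patterns whose overlap does not depend on their offset are due to Massey and Mathys \cite{Massey}. With rate $a$ in both horizontal directions and $b$ in both vertical ones, our first threshold is their curve $\sqrt a+\sqrt b=1$. The function $Z$ is Shearer's polynomial for a cycle of length four \cite{Shearer}, a graph that separates his condition from models built on independent variables \cite{Kolipaka}. The decorrelation of opposing streams and the nesting of patterns at two scales are inspired by compensated compactness \cite{Tartar}. The step from regular service to a delay bound is standard in network calculus \cite{LeBoudec}. All the statements we need are proved below from textbook probability and Fourier analysis.

Section~\ref{sec:prelim} collects three preliminary lemmas, and Section~\ref{sec:prob} states the problem. Section~\ref{sec:contr} constructs the controller. Section~\ref{sec:eval} bounds its delay and proves the matching lower bounds. Section~\ref{sec:concl} discusses what remains open.

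\section{Preliminaries}\label{sec:prelim}
Fix $0<\tmin\le\tmax$. A \emph{street sequence} is a sequence $x_1<x_2<\cdots$ whose block lengths $\tau_i=x_{i+1}-x_i$ lie in $[\tmin,\tmax]$. A \emph{section} $B$ is a finite set of consecutive indices. We also write $B$ for the interval $\bigcup_{i\in B}[x_i,x_{i+1})$, and $|B|$ for its length. For $\Omega>0$, let
\[
\Delta_\Omega(B)=\sup_{|\theta|\le\Omega}
\Big|\sum_{i\in B}\tau_ie^{\ii\theta x_i}-\int_Be^{\ii\theta x}dx\Big|.
\]
This measures how strongly the junction positions resonate with a periodic signal. Let $\B(n,L)$ consist of the first $\lfloor(n-1)/L\rfloor$ of the sections $\{1,\dots,L\}$, $\{L+1,\dots,2L\},\dots$, and put
\[
\epsilon(n,L,\Omega)=\frac1n\sum_{B\in\B(n,L)}\Delta_\Omega(B).
\]

\begin{definition}\label{def:irr}
A street sequence is \emph{irregular} if, for every $\Omega$,
$\lim_{L\to\infty}\limsup_{n\to\infty}\epsilon(n,L,\Omega)=0$.
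\end{definition}

The quantity $\Delta_\Omega$ is subadditive, and it is at most $2\tmax$ for a single block. Hence $\epsilon(n,\lfloor\sqrt n\rfloor,\Omega)\le\epsilon(n,L,\Omega)+O(L/\sqrt n)$ for each $L$, and an irregular sequence satisfies
\begin{equation}\label{eq:sqrtsec}
\lim_{n\to\infty}\epsilon(n,\lfloor\sqrt n\rfloor,\Omega)=0.
\end{equation}

\begin{lemma}\label{lem:random}
Suppose the $\tau_i\in[\tmin,\tmax]$ are i.i.d.\ and their law is not concentrated on $h\integers$ for any $h>0$. Then the street sequence is almost surely irregular.
\end{lemma}
\begin{proof}
The value $\Delta_\Omega(B)$ depends only on the block lengths in $B$. By the strong law of large numbers, it suffices to show that $\expect\Delta_\Omega(\{1,\dots,L\})=o(L)$. Take $x_1=0$. The expression inside the supremum is $\sum_{i\le L}z_i\psi(\tau_i)$, where $z_i=e^{\ii\theta x_i}$ and $\psi(\tau)=\int_0^\tau(1-e^{\ii\theta s})ds$.

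Fix $\eta>0$. For $|\theta|\le\eta$, the sum has modulus at most $\eta\tmax^2L$. For $\eta\le|\theta|\le\Omega$, the hypothesis and compactness keep $\expect e^{\ii\theta\tau_1}$ away from $1$, so
$\gamma=\expect\psi(\tau_1)/(\expect e^{\ii\theta\tau_1}-1)$ is bounded. The variables
$z_i\psi(\tau_i)-\gamma(z_{i+1}-z_i)$
are bounded martingale differences, and the subtracted terms telescope. By Azuma's inequality, the sum exceeds $\eta L$ in modulus with probability $O(e^{-cL})$, uniformly in these $\theta$. The sum is $O(L^2)$-Lipschitz in $\theta$, so a union bound over a mesh of width $L^{-2}$ controls the supremum. Thus $\expect\Delta_\Omega\le\eta(1+\tmax^2)L+o(L)$, and $\eta$ is arbitrary.
\end{proof}

When $\Delta_\Omega$ is small, two patterns moving in opposite directions overlap as much at the junctions as they do elsewhere.

\begin{lemma}\label{lem:sample}
Let $U,V:\reals\to[0,1]$ have integrals at most $M$ and total variations at most $M'$. Let $\Gamma(x)=\int U(t-x)V(t+x)\,dt$. Then every section $B$ satisfies
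\[
\Big|\sum_{i\in B}\tau_i\Gamma(x_i)-\int_B\Gamma\Big|
\le M\Delta_\Omega(B)+\frac{4M'|B|}{\Omega}.
\]
\end{lemma}
\begin{proof}
By Parseval's identity,
\[
\Gamma(x)=\frac1{2\pi}\int\overline{\hat U(\omega)}\,\hat V(\omega)e^{2\ii\omega x}d\omega.
\]
The frequencies $|\omega|\le\Omega/2$ contribute at most $\|U\|_2\|V\|_2\Delta_\Omega(B)\le M\Delta_\Omega(B)$ to the error. For $|\omega|>\Omega/2$, the average of $|e^{\ii\omega s}-1|^2$ over $s\in[0,4/\Omega]$ is at least $1$. Since $\|U(\cdot+s)-U\|_2^2\le sM'$, we obtain
\[
\frac1{2\pi}\int_{|\omega|>\Omega/2}|\hat U|^2\le\frac{2M'}{\Omega},
\]
and likewise for $V$. Each exponential has sampling error at most $2|B|$, so the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

The directions $E,W$ are \emph{horizontal} and $N,S$ are \emph{vertical}. They form four \emph{crossing pairs} $EN$, $ES$, $WN$, $WS$. A system of \emph{shares} $u$ gives the members $d,d'$ of each crossing pair numbers $u_{dd'},u_{d'd}\ge0$ with sum $1$. Let $\pi_d(u)$ be the product of the two shares of $d$. For example, $\pi_E=u_{EN}u_{ES}$. Inequalities between vectors, strict or not, are meant in every coordinate.

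\begin{lemma}\label{lem:shares}
Let $\lambda\in(0,1)^4$. (a) If $\lambda\le\pi(u)$ for some $u$, then $Z(\lambda)\ge G(\lambda)$. (b) If $Z(\lambda)>G(\lambda)$, then $\lambda<\pi(u)$ for some rational $u$.
\end{lemma}
\begin{proof}
(a) Award each pair independently to one of its members, using the shares as probabilities. Say that a direction wins if it receives both of its pairs. Crossing directions cannot both win, and opposite directions win independently. Hence there is no winner with probability $Z(\pi)$. This happens exactly when each direction receives one pair. There are two such outcomes, and the product of their probabilities is $\pi_E\pi_W\pi_N\pi_S$. The arithmetic--geometric mean inequality gives $Z(\pi)\ge G(\pi)$. Finally, $Z-G$ is nonincreasing in each coordinate on $[0,1]^4$.

(b) Choose $\nu>\lambda$ in $(0,1)^4$ with $Z(\nu)>G(\nu)$. As $Z(\nu)>0$, we have $\nu_W+\nu_S<1$. For $\nu_W<w<1-\nu_S$, put $u_{WS}=w$, $u_{WN}=\nu_W/w$ and $u_{SE}=\nu_S/(1-w)$. Then $\pi_W=\nu_W$ and $\pi_S=\nu_S$. The pair $EN$ can be shared so that $\pi\ge\nu$ provided that
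\[
\frac{\nu_E}{u_{ES}}+\frac{\nu_N}{u_{NW}}
=\nu_E+\nu_N+\frac{\nu_E\nu_S}{1-\nu_S-w}+\frac{\nu_N\nu_W}{w-\nu_W}
\]
is at most $1$. Its minimum over $w$ is
\begin{multline*}
\nu_E+\nu_N+\frac{(\sqrt{\nu_E\nu_S}+\sqrt{\nu_N\nu_W})^2}{1-\nu_W-\nu_S}\\
=1-\frac{Z(\nu)-G(\nu)}{1-\nu_W-\nu_S}<1.
\end{multline*}
Since $\nu>\lambda$, the shares can then be perturbed to rational values.
\end{proof}

\section{The Green Wave Problem}\label{sec:prob}
Time is continuous, and its unit is the saturation headway. Distance is measured in free-flow travel time. Given street sequences $(x_i)$ and $(y_j)$, with block lengths $\tau_i$ and $\tau'_j$, the grid of size $n$ has junctions $(x_i,y_j)$ for $1\le i,j\le n$. East and north are the directions of increasing $x$ and $y$.

Each street carries one \emph{stream} in each of its two directions. Vehicles arrive at the first junction of a stream and pass through all its $n$ junctions. The $4n$ arrival processes are independent Poisson processes. Unless stated otherwise, every stream of direction $d$ has rate $\lambda_d$. Queues have unlimited storage. Fix $\kappa\ge1$, where $\kappa-1$ is the time lost at a change of phase.

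\begin{definition}
A \emph{schedule} gives each vehicle a crossing time at each junction of its stream, subject to three conditions.
\begin{enumerate}
\item A vehicle does not cross a junction before reaching it. It reaches the first junction on arrival, and each later one at its previous crossing time plus the block length.
\item The vehicles of a stream cross each junction in order of arrival, at least one time unit apart.
\item A horizontal and a vertical vehicle cross the same junction at least $\kappa$ time units apart.
\end{enumerate}
\end{definition}

A schedule may depend on the whole arrival sequence. The \emph{delay} of a vehicle is its last crossing time minus its arrival time and its free-flow travel time. The \emph{mean delay} $D$ of a schedule is the upper limit, as $T\to\infty$, of the average delay of the vehicles that arrive in $[0,T]$. If $D<\infty$, the time-average queue lengths are finite, so the network is stable in the sense of \cite{W12}. Let
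\[
\Lambda=\{\lambda\in(0,1)^4:\max(\lambda_E,\lambda_W)+\max(\lambda_N,\lambda_S)<1\}.
\]
By conditions 2 and 3, stability requires the four rates at each junction to lie in the closure of $\Lambda$.

\textbf{Green Wave Problem:} For $\lambda\in\Lambda$, find how the least possible mean delay grows with $n$, and attain this growth with a distributed controller that does not know $\lambda$.

The answer depends on the geometry. If all $x_i$ and $y_j$ are multiples of $h$, a signal that is a function of $(t-x-y)\bmod 2h$ looks constant to a free-flowing vehicle in any direction. When $h$ is much larger than $\kappa$, this classical plan gives bounded delay almost up to capacity. Definition~\ref{def:irr} excludes such resonances. We use it only for the lower bounds.

\section{Wave-Based Traffic Signal Controller}\label{sec:contr}
At any time, a junction shows either the horizontal or the vertical phase. A time $c$ is a \emph{slot} for a stream if its phase is on throughout $[c,c+\kappa)$. Each vehicle crosses at the earliest slot allowed by conditions 1 and 2. Condition 3 then holds automatically.

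A \emph{plan} specifies the phase as a function of the time $t$ and the position $(x,y)$. Put $\sigma_E=\sigma_N=1$ and $\sigma_W=\sigma_S=-1$. For horizontal $d$ and vertical $d'$, define
\[
\phi_{dd'}=t-\sigma_dx-\sigma_{d'}y.
\]
This quantity is constant along free-flow motion in direction $d$, and also in direction $d'$. Given a period $p$ and shares for this pair, we say that $d$ \emph{holds} the pair if $\phi_{dd'}\bmod p<u_{dd'}p$. Otherwise $d'$ holds it.

We use three types of plans, labeled by the exponent of $n$ in their delay. Each has an integer parameter $P\ge\kappa+2$.

\emph{Type $0$.} Fix shares $u$. The pairs $EN$ and $WS$ have period $P$, and the pairs $ES$ and $WN$ have period $P^2$. A direction has the right of way when it holds both of its pairs.

\emph{Type $1/2$.} Fix $\nu\in(0,1)^4$ with $Z(\nu)>0$. The periods are as above, except that $EN$ has period $R=P^4+\sqrt n$. Put
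\[
u_{SE}=\frac{\nu_S}{1-\nu_W},\quad
u_{WN}=\frac{\nu_W}{1-\nu_S},\quad
u_{EN}=\frac{\nu_E}{u_{ES}}.
\]
These are valid shares with $u_{NE}u_{NW}>\nu_N$, because
\[
\frac{\nu_E}{u_{ES}}+\frac{\nu_N}{u_{NW}}=1-\frac{Z(\nu)}{1-\nu_W-\nu_S}<1.
\]
The plan has two modes.
\begin{itemize}
\item Where $E$ holds $EN$, take $u_{WS}=\nu_W$. The right of way goes to $E$ if it holds $ES$, to $W$ if it holds $WS$, and to $S$ if it holds both of these pairs.
\item Where $N$ holds $EN$, take $u_{SW}=\nu_S$. The right of way goes to $N$ if it holds $WN$, to $S$ if it holds $WS$, and to $W$ if it holds both of these pairs.
\end{itemize}
In both types, crossing directions never have the right of way together. The junction shows the horizontal phase if $E$ or $W$ has the right of way, and the vertical phase otherwise.

\emph{Type $1$.} Fix $s\in(0,1)$. The phase is horizontal exactly when $t\bmod P<sP$.

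\begin{definition}
A plan has a \emph{$(\mu,b)$-timetable} if each stream admits a sequence of trajectories, indexed by $\integers$, with the following properties. They cross junctions only at slots and obey conditions 1 and 2. Each loses at most $b$ time units between its first and last crossing. At each junction, every time interval of length $t$ contains at least $\mu_dt-b$ of their crossings, where $d$ is the direction of the stream.
\end{definition}

\begin{lemma}\label{lem:plans}
Let $\lambda\in\Lambda$ and $\alpha\in\{0,1/2,1\}$. Assume $Z(\lambda)>G(\lambda)$ if $\alpha=0$, and $Z(\lambda)>0$ if $\alpha=1/2$. Then there are rational parameters for a plan of type $\alpha$, a rational $\mu>\lambda$ and an integer $C$ such that the plan has a $(\mu,Cn^\alpha)$-timetable for every $n$ and all street sequences.
\end{lemma}
\begin{proof}
We start with a count. Consider two periodic sets, each consisting of one interval per period. Let their periods be $p\ge P$ and $p'\ge Pp$, and let them occupy fractions $s$ and $s'$ of the time. Whatever their offset, each interval of the second contains at least $s'p'/p-2$ whole intervals of the first. Each of those contains at least $sp-\kappa$ intervals $[c,c+\kappa)$ with starting times one unit apart. The intersection therefore provides at least
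\begin{equation}\label{eq:count}
\big(ss'-(\kappa+2)/P\big)\,p'
\end{equation}
slots in each interval of the second set, all at least one unit apart.

For a stream of direction $d$, use the moving time $v=t-\sigma_dx$ if $d$ is horizontal, and $v=t-\sigma_dy$ if it is vertical. Condition 1 says that $v$ does not decrease along a trajectory. Its increase is the time lost.

\emph{Type $0$.} Take $u$ from Lemma~\ref{lem:shares}(b). In terms of $v$, a stream has the right of way on the same set at all its junctions. By \eqref{eq:count}, this set provides slots at a rate of at least $\pi_d(u)-O(1/P)$, which exceeds $\lambda_d$ for large $P$. Each such slot is a trajectory that never stops. We may take $b=O(P^2)$.

\emph{Type $1$.} Take $s$ strictly between $\max(\lambda_E,\lambda_W)$ and $1-\max(\lambda_N,\lambda_S)$, and $P$ large. Let each trajectory use the same position within the cycle at every junction. It loses at most $P$ per block.

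\emph{Type $1/2$.} Take a rational $\nu>\lambda$ with $Z(\nu)>0$, and $P$ large. The streams of directions $E$ and $N$ again have the right of way on a fixed set of values of $v$. Applying \eqref{eq:count} with periods $P^2$ and $R$ gives trajectories that never stop, with rate at least $\nu_d-O(1/P)$ and $b=O(R)$.

Now consider a westbound stream. In either mode, its right of way is a $P^2$-periodic set of values of $v$, of density $\nu_W$, that is the same at all its junctions. By \eqref{eq:count}, each mode provides $K=\lceil(\nu_W-(\kappa+2)/P)P^2\rceil$ slots per period. Keep exactly $K$, periodically. List them increasingly as $s_k^0$ for the first mode and $s_k^1$ for the second, with the indices $0,\dots,K-1$ falling in $[0,P^2)$. For $k,m\in\integers$, put
\[
v_{k,m}=s_k^{\,m\bmod2}+2mP^2.
\]
Then
\begin{equation}\label{eq:mono}
v_{k+1,m}\ge v_{k,m}+1,\qquad v_{k,m+1}\ge v_{k,m}+\kappa.
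\end{equation}

At junction $(x,y)$, we have $\phi_{EN}=v-z$ with $z=2x+y$. Put $\beta_{2l}=lR$ and $\beta_{2l+1}=(l+u_{EN})R$. The slots $s^{\,m\bmod 2}_k$ belong to the mode that is in force while $\beta_m\le v-z<\beta_{m+1}$. Let trajectory $k$ cross this junction at moving time $v_{k,m}$, where $m$ is the least integer with
\[
v_{k,m}+\kappa-z\le\beta_{m+1}.
\]
Such an integer exists because $R>4P^2$. Minimality and \eqref{eq:mono} give $v_{k,m}-z>\beta_m$. The whole crossing thus takes place in the correct mode, so it uses a slot. The chosen $m$ does not decrease when $k$ increases or when the vehicle moves west. Hence \eqref{eq:mono} gives conditions 1 and 2.

The crossing value $v=v_{k,m}$ satisfies $|v-z-mR/2|\le R$ and $|v-kP^2/K-2mP^2|\le P^2$. Eliminating $m$, we get
\[
\Big|\Big(1-\frac{4P^2}{R}\Big)v-\frac{kP^2}{K}+\frac{4P^2z}{R}\Big|\le5P^2.
\]
At a fixed junction, the crossings therefore have rate at least $(1-4/P^2)K/P^2=\nu_W-O(1/P)$, up to a counting error $O(P^2)$. Along the street, $z$ changes by at most $2\tmax n$, so a trajectory loses $O(P^2(1+n/R))$ time units. Southbound streams are treated in the same way with $z=x+2y$. For a fixed large $P$, all rates exceed those in $\lambda$, and $b=O(R+n/R)=O(\sqrt n)$.
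\end{proof}

As $\lambda$ varies, Lemma~\ref{lem:plans} produces countably many entries, each consisting of a plan, a vector $\mu$ and a bound $b=Cn^\alpha$. Fix an enumeration of them that does not depend on $n$, and call it the \emph{catalogue}. Divide time into epochs $[k^3,(k+1)^3)$. Each junction chooses its plan for epoch $k$ by Algorithm~\ref{alg}, one epoch in advance. Junctions exchange no messages.

\begin{algorithm}[t]
\KwIn{$k$, $n$, the position $(x,y)$, and the number $A_d$ of vehicles of each direction $d$ that reached this junction by time $(k-1)^3$}
\KwOut{the plan to run at $(x,y)$ during epoch $k$}
$e\leftarrow$ the first entry of the catalogue\;
\If{$k>\kappa+1$}{
$\hat\lambda_d\leftarrow A_d/(k-1)^3+k^{-1/2}$ for each $d$\;
$\mathcal E\leftarrow$ those of the first $k$ entries that have $b\le k$ and $\mu\ge\hat\lambda$\;
\If{$\mathcal E\ne\emptyset$}{$e\leftarrow$ the first entry of least type in $\mathcal E$\;}
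}
\Return the plan of $e$\;
\caption{Choice of a plan at one junction.}
\label{alg}
\end{algorithm}

The counts at a junction are distorted by upstream queues, which depend on the choices of other junctions. The next lemma shows that the junctions nevertheless settle on the correct plans.

\begin{lemma}\label{lem:settle}
Allow every stream its own rate, and suppose that the rate vector at each junction lies in $\Lambda$. Almost surely, from some time on, a junction with rate vector $\lambda$ always chooses the first entry of least type among those with $\mu>\lambda$.
\end{lemma}
\begin{proof}
A junction cannot count more vehicles than have entered the grid, so $\hat\lambda\le\lambda+o(1)$. Lemma~\ref{lem:plans} with $\alpha=1$ then shows that $\mathcal E\ne\emptyset$ for all large $k$.

Fix a stream of rate $\lambda_d$. We claim that the number of its vehicles that reach any given junction by time $t$ is $\lambda_dt+O(t^{2/3})$. This holds almost surely at the first junction. Suppose it holds at some junction. Then $\hat\lambda_d=\lambda_d+k^{-1/2}+O(1/k)$ there, so for large $k$ the chosen entry has $\mu_d\ge\lambda_d+k^{-1/2}/2$ and $b\le k$.

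In each epoch, take the crossing times of the chosen timetable at this junction, and discard those within $\kappa$ of the end of the epoch. The remaining times are slots, at least one unit apart. Epoch $k$ has length at least $3k^2$, so for large $k$ it contains at least $\lambda_d$ such slots per unit time. Every interval $[s,t]$ thus contains at least $\lambda_d(t-s)-O(t^{1/3})$ of them. Serving vehicles at these slots alone would leave a queue of size $O(t^{2/3})$ at time $t$, and the actual crossings are no later. The claim follows for the next junction.

Consequently, at every junction, $\hat\lambda\to\lambda$ and eventually $\hat\lambda>\lambda$. From then on, $\mathcal E$ contains only entries with $\mu>\lambda$. Each fixed entry with $\mu>\lambda$ belongs to $\mathcal E$ for all large $k$, which proves the lemma.
\end{proof}

\section{Controller Performance Evaluation}\label{sec:eval}
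We first convert timetables into delay bounds.

\begin{lemma}\label{lem:upper}
Under the hypothesis of Lemma~\ref{lem:settle}, Algorithm~\ref{alg} has $D<\infty$ almost surely. If the rates depend only on the direction and $(\lambda,\alpha)$ satisfies the hypothesis of Lemma~\ref{lem:plans}, then $D\le Cn^\alpha$ almost surely, with $C$ independent of $n$ and of the street sequences.
\end{lemma}
\begin{proof}
Consider the second claim. By Lemmas~\ref{lem:plans} and~\ref{lem:settle}, after some time $T_0$ all junctions use the same entry. Its type is at most $\alpha$, and it does not depend on $n$. Let $a_1<a_2<\cdots$ be the arrival times of a stream of direction $d$, and put $a'_k=\max(a_k,T_0)$. Assign vehicle $k$ the first unassigned trajectory of the timetable that starts at or after $a'_k$. By induction over junctions and vehicles, no vehicle crosses later than its trajectory.

The trajectory of vehicle $k$ starts no later than
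\begin{equation}\label{eq:start}
\max_{l\le k}\Big\{a'_l+\frac{k-l}{\mu_d}\Big\}+\frac{b+1}{\mu_d}.
\end{equation}
Indeed, for some $l\le k$, vehicles $l,\dots,k$ receive the first $k-l+1$ trajectories that start at or after $a'_l$. Since $a_k/k\to1/\lambda_d>1/\mu_d$, we may replace $a'_l$ by $a_l$ in \eqref{eq:start} for large $k$. The maximum minus $a_k$ is then the waiting time in an M/D/1 queue with service time $1/\mu_d$. Its long-run average is $\lambda_d/(2\mu_d(\mu_d-\lambda_d))$. The rest of the delay is at most $b+(b+1)/\mu_d=O(n^\alpha)$.

For the first claim, the junctions along a stream may settle on different entries. Take the least $\mu_d$ and the largest $b$ among them. Then \eqref{eq:start} bounds the crossing times at each junction in terms of the times at which it is reached. Composing these $n$ bounds gives \eqref{eq:start} with last term $n(b+1)/\mu_d$, plus the free-flow travel time. Hence $D<\infty$.
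\end{proof}

We turn to lower bounds for arbitrary schedules, with rates that depend only on the direction. We discard a null set of arrival sequences, so that the countably many time averages of Poisson counts used below converge to their expectations. Nothing else is assumed about the arrivals or the schedule. In the next two proofs, $C$ denotes constants that depend only on $\tmin$ and $\tmax$.

Take a schedule with $D<\infty$, and keep only the vehicles that arrive in $[0,T]$. Here $T$ is chosen last and is as large as needed. Each stream then has at most $T$ vehicles, and
\begin{equation}\label{eq:total}
\text{total delay}\le4nT(D+1).
\end{equation}
Let $f^d_{ij}(t)=1$ if a vehicle of direction $d$ crosses $(x_i,y_j)$ at some time in $(t-1,t]$, and $f^d_{ij}(t)=0$ otherwise. This function is a sum of disjoint pulses of length one. Condition 3 gives
\begin{equation}\label{eq:disjoint}
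f^d_{ij}f^{d'}_{ij}=0\quad\text{for every crossing pair }dd'.
\end{equation}

For a horizontal stream on street $j$ and a section $B$ with least index $i_0$, define the \emph{profile} $g^d_j(v)=f^d_{i_0j}(v+\sigma_dx_{i_0})$. Shifting a pulse by $s$ changes it by at most $2|s|$ in $L^1$. Therefore, for $i\in B$,
\begin{equation}\label{eq:rigid}
\int\big|f^d_{ij}(t)-g^d_j(t-\sigma_dx_i)\big|\,dt\le2\delta,
\end{equation}
where $\delta$ is the total delay that the stream incurs between the two extreme junctions of $B$. Profiles $g^d_i$ of vertical streams are defined in the same way.

If $Z<0$, a junction can serve its demand only if opposing vehicles cross together more often than independent streams would. The next proof shows that this requires delay, because two opposing vehicles pass each other at most once.

\begin{lemma}\label{lem:linear}
Suppose both street sequences are irregular, $\lambda\in\Lambda$ and $Z(\lambda)<0$. There is $c>0$ such that, for all large $n$, every schedule has $D\ge cn$.
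\end{lemma}
\begin{proof}
Fix $L$, $\Omega$ and $n>2L$. Write $\epsilon_x,\epsilon_y$ for $\epsilon(n,L,\Omega)$ in the two sequences, and $X,Y$ for the total lengths of their sections in $\B(n,L)$. Sums over $i$ and $j$ run over the indices in these sections. We have $X\ge\tmin n/2$, and $X'=x_n-x_1$ is at most $X+\tmax L$.

Consider horizontal street $j$, and let $\delta_j$ be the total delay of its two streams. For $x$ in a section $B$, put $\Gamma(x)=\int g^E_j(t-x)g^W_j(t+x)\,dt$, using the profiles of $B$. By \eqref{eq:rigid} and Lemma~\ref{lem:sample} with $M=T$ and $M'=2T$,
\begin{equation}\label{eq:overlap}
\sum_i\tau_i\!\int\! f^E_{ij}f^W_{ij}
\le\int\!\Gamma+Tn\epsilon_x+\frac{8TX}{\Omega}+2\tmax L\delta_j.
\end{equation}

Take one eastbound and one westbound vehicle. Let $z_i$ be the crossing time of the first minus that of the second at junction $i$. Condition 1 gives $z_{i+1}-z_i\ge2\tau_i$. The pair contributes $(1-|z(x)|)^+$ to $\Gamma(x)$, where $z(x)=z_{i_0}+2(x-x_{i_0})$ on the section with least index $i_0$. The function $z$ has slope $2$ and only upward jumps, and $z_1\le z(x)\le z_n$. The pair therefore contributes at most $1/2$ to $\int\Gamma$. It contributes nothing unless $z_1<1$ and $z_n>-1$.

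We count the pairs that can contribute. The number of pairs whose arrival times differ by at most $X'+1$ is $2\lambda_E\lambda_W(X'+1)T+o(T)$. Next, suppose the eastbound vehicle arrives at time $a$ and has delay $s$, while the westbound one arrives after $a+X'+1$. If $z_n>-1$, the latter crosses junction $n$ between $a+X'+1$ and $a+X'+1+s$. At most $s+1$ vehicles can do so. The case with the directions exchanged is the same. Hence
\[
\int\Gamma\le\lambda_E\lambda_W(X'+1)T+\delta_j/2+2T.
\]

Insert this in \eqref{eq:overlap}, divide by $XT$, and average over $j$ with weights $\tau'_j/Y\le C/n$. By \eqref{eq:total},
\begin{multline}\label{eq:avg}
\sum_{i,j}\frac{\tau_i\tau'_j}{XY}\,\frac1T\int f^E_{ij}f^W_{ij}\\
\le\lambda_E\lambda_W+C\Big(\epsilon_x+\frac1\Omega+\frac{L(D+1)}{n}\Big).
\end{multline}
The same bound holds for $N,S$, with $\epsilon_y$ and the same weights.

By \eqref{eq:disjoint}, at every junction and time,
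\[
f^E+f^W-f^Ef^W+f^N+f^S-f^Nf^S\le1.
\]
By \eqref{eq:total}, only $o(T)$ vehicles are still in the grid at time $T$, so $\int_0^Tf^d_{ij}=\lambda_dT+o(T)$. Integrate the last inequality over $[0,T]$, average over the junctions, and use \eqref{eq:avg}. As $T\to\infty$, we obtain
\[
-Z(\lambda)\le C\Big(\epsilon_x+\epsilon_y+\frac1\Omega+\frac{L(D+1)}{n}\Big).
\]
Choose $\Omega$, and then $L$, so that the first three terms contribute at most $-Z(\lambda)/2$ for all large $n$. Then $D+1\ge-Z(\lambda)n/(2CL)$.
\end{proof}

The second lower bound looks at a square of side about $\sqrt n$. If $D$ is much smaller than $\sqrt n$, vehicles cross this square with almost no delay, and the traffic over the time they take to cross it has its average density. These two facts force the structure of a plan of type $0$.

\begin{lemma}\label{lem:sqrt}
Suppose both street sequences are irregular, $\lambda\in\Lambda$ and $Z(\lambda)<G(\lambda)$. There is $c>0$ such that, for all large $n$, every schedule has $D\ge c\sqrt n$.
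\end{lemma}
\begin{proof}
Otherwise, along a sequence $n\to\infty$, there are arrival sequences and schedules with $D=o(\sqrt n)$. Fix $\eta\in(0,1)$ and put $\Omega=\eta^{-2}$, $L=\lfloor\sqrt n\rfloor$ and $r=\tmin L/2$.

\emph{Step 1: choosing a square and a time.} Choose, uniformly and independently, a section $I\in\B(n,L)$ of $(x_i)$, a section $J\in\B(n,L)$ of $(y_j)$, and a time $t_0\in[0,T]$. Translate the coordinates so that $t_0=0$ and both sections are centered at $0$. Each section then contains $[-r,r)$ and lies within distance $\tmax L/2$ of $0$. Take the profiles of horizontal streams in $I$ and those of vertical streams in $J$. Let $\tilde f^d_{ij}(t)$ be $g^d_j(t-\sigma_dx_i)$ for horizontal $d$, and $g^d_i(t-\sigma_dy_j)$ for vertical $d$.

We claim that some choice satisfies
\begin{gather}
\Delta_\Omega(I)+\Delta_\Omega(J)=o(L),\label{eq:a}\\
\sum_d\sum_{i\in I,\,j\in J}\int_{|t|\le2\tmax L}|f^d_{ij}-\tilde f^d_{ij}|=o(L^3),\label{eq:b}\\
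\sum_{j\in J}\tau'_j\int_{|v|\le r-|y_j|}g^E_j=2\lambda_Er^2+o(L^2),\label{eq:c}
\end{gather}
together with the analogues of \eqref{eq:c} for $W$, $N$ and $S$. It suffices to bound the expectation of each absolute error. For \eqref{eq:a}, this is \eqref{eq:sqrtsec}.

For \eqref{eq:b}, a given time lies in the range of integration with probability at most $CL/T$. The number of squares is $(1+o(1))n$, so by \eqref{eq:total} the expected total delay incurred inside the chosen square is at most $CT(D+1)$. Each stream meets $L$ junctions of the square. By \eqref{eq:rigid}, the left side of \eqref{eq:b} has expectation at most $CL^2(D+1)=o(L^3)$.

For \eqref{eq:c}, compare each integral with the number of vehicles that would cross in its window under free flow. The expected distance of that number from $2\lambda_E(r-|y_j|)^+$ is at most $C\sqrt L$, by the Poisson variance. A vehicle with delay $s$ is counted differently only if an endpoint of the window lies between its free-flow crossing time and the end of its actual pulse. This has probability at most $2(s+1)/T$. Also,
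\[
\sum_{j\in J}2\tau'_j(r-|y_j|)^+=2r^2+O(L).
\]
Averaging over $J$ and using \eqref{eq:total}, the expected error in \eqref{eq:c} is at most $CL(\sqrt L+D+1)=o(L^2)$. This proves the claim. Fix such a choice.

\emph{Step 2: constructing shares.} For horizontal $d$ and vertical $d'$, define
\begin{align*}
F_{dd'}(\phi)&=\frac1L\sum_{j\in J}\tau'_j\,g^d_j(\phi+\sigma_{d'}y_j),\\
F_{d'd}(\phi)&=\frac1L\sum_{i\in I}\tau_i\,g^{d'}_i(\phi+\sigma_dx_i).
\end{align*}
The $(i,j)$ term of their product is $L^{-2}\tau_i\tau'_j\tilde f^d_{ij}\tilde f^{d'}_{ij}$, evaluated at $t=\phi+\sigma_dx_i+\sigma_{d'}y_j$. For $|\phi|\le r$, this time satisfies $|t|\le2\tmax L$. Thus \eqref{eq:disjoint} and \eqref{eq:b} give
\begin{equation}\label{eq:prod}
\int_{-r}^rF_{dd'}F_{d'd}=o(L).
\end{equation}
On $[-r,r]$, put
\[
U_{dd'}=\min(1,F_{dd'}/\eta),\qquad U_{d'd}=1-U_{dd'},
\]
and let both functions vanish elsewhere. Their averages over $[-r,r]$ form a system of shares $u$. Since the profiles consist of disjoint pulses of length one, all these functions have total variation at most $CL/\eta$.

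On $[-r,r]$, we have $F_{dd'}(1-U_{dd'})\le\eta$ and $F_{d'd}(1-U_{d'd})\le F_{dd'}F_{d'd}/\eta$. By \eqref{eq:prod}, for either ordering of any crossing pair,
\begin{equation}\label{eq:miss}
\int_{-r}^rF(1-U)\le2r\eta+o(L).
\end{equation}

\emph{Step 3: bounding the rates.} If $|v|\le r-|y_j|$, then $v\pm y_j\in[-r,r]$. Write $U_1=U_{EN}(v-y_j)$ and $U_2=U_{ES}(v+y_j)$. Then
\[
g^E_j(v)\le U_1U_2+g^E_j(v)(1-U_1)+g^E_j(v)(1-U_2).
\]
Integrate over these $v$ and sum with weights $\tau'_j$. The left side becomes \eqref{eq:c}. By \eqref{eq:miss}, the last two terms contribute at most $C\eta L^2+o(L^2)$. The first term contributes $\sum_j\tau'_j\Gamma(y_j)$, where
\[
\Gamma(y)=\int U_{EN}(v-y)U_{ES}(v+y)\,dv.
\]
By Lemma~\ref{lem:sample}, \eqref{eq:a} and the choice of $\Omega$, this is at most $\int_\reals\Gamma+C\eta L^2+o(L^2)$. A change of variables gives
\[
\int_\reals\Gamma=\frac12\int U_{EN}\int U_{ES}=2r^2\pi_E(u).
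\]
Hence $\lambda_E\le\pi_E(u)+C\eta+o(1)$. The same argument applies to the other three directions, with the same $u$.

The set of systems of shares is compact. Letting $n\to\infty$ and then $\eta\to0$, we find $u$ with $\lambda\le\pi(u)$. Lemma~\ref{lem:shares}(a) gives $Z(\lambda)\ge G(\lambda)$, a contradiction.
\end{proof}

We can now state the main result.

\begin{theorem}
Consider the grid of Section~\ref{sec:prob}, with through traffic, Poisson arrivals, unlimited storage and any $\kappa\ge1$.

(a) Algorithm~\ref{alg} has maximum throughput. For any street sequences and any stream rates whose vector at each junction lies in $\Lambda$, its mean delay is almost surely finite.

(b) Suppose both street sequences are irregular and the rates $\lambda\in\Lambda$ depend only on the direction. With $Z$ and $G$ as in \eqref{eq:ZG}, assume $Z(\lambda)\notin\{0,G(\lambda)\}$, and let
\[
\alpha=\begin{cases}
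0&\text{if }Z(\lambda)>G(\lambda),\\
1/2&\text{if }0<Z(\lambda)<G(\lambda),\\
1&\text{if }Z(\lambda)<0.
\end{cases}
\]
There are $c,C>0$, independent of $n$, such that the following holds almost surely for all large $n$. Every schedule has $D\ge cn^\alpha$, and Algorithm~\ref{alg} has $D\le Cn^\alpha$.
\end{theorem}
\begin{proof}
Part (a) and the upper bounds are Lemma~\ref{lem:upper}. The lower bounds for $\alpha=1$ and $\alpha=1/2$ are Lemmas~\ref{lem:linear} and~\ref{lem:sqrt}. For $\alpha=0$, condition 2 makes each vehicle wait at its first junction at least as long as in an M/D/1 queue with unit service time. That queue has a positive mean wait.
\end{proof}

If all four rates equal $\rho$, capacity is reached at $\rho=1/2$, while $Z-G=1-4\rho$ and $Z=2(1-\rho)^2-1$. The thresholds are then $\rho=1/4$ and $\rho=1-1/\sqrt2$, which are the fractions $1/2$ and $2-\sqrt2$ of capacity.

\section{Conclusions and Future Work}\label{sec:concl}
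For through traffic on a large irregular rectangular grid, with rates that depend only on the direction, the capacity region contains two smaller regions. Bounded trip delay is possible in the inner one, and vanishing delay per block in the outer one. Their boundaries depend neither on the switching loss nor on the particular irregular geometry. Away from these boundaries, central coordination and knowledge of the future improve the long-run delay by at most a constant factor over a controller that exchanges no messages.

The results are asymptotic. We chose the periods to keep the proofs short, the resulting constants are large, and we have not bounded the time that the controller takes to settle. The order of the delay on the two boundaries remains open. So do the effects of turning, of finite storage, and of block lengths that differ between parallel streets. It would also be useful to know whether queue feedback of the kind used in \cite{W12}, without position information, can reach either threshold.

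\end{document}
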